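# How Aligned Networks Fail to Extrapolate: From Kernels to Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a neural network whose architecture matches an algorithm learns to run that algorithm on all inputs. The *linear algorithmic alignment* hypothesis of Xu et al. (2021) says that it does, given a suitable training set, if its modules only have to learn linear functions. The leading example is a graph neural network (GNN) with min-aggregation that learns shortest paths. We disprove the hypothesis on this example.

First, in the neural tangent kernel regime there is a sharp threshold in depth. With at most two layers, a finite training set gives accuracy on graphs of every size. With three or more layers no training set does, although all edge weights are bounded. Second, the failure persists at large finite width with feature learning, for every gradient-based optimizer and every training time. This requires that the weights end within a bounded distance of their initialization, and that test edge weights may exceed the training weights by an arbitrarily small margin. In both cases, min-aggregation amplifies what remains of the random initialization until it hides the message that carries the answer.

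## 1 Introduction

A student who has traced the Bellman–Ford algorithm on a few small graphs can run it on any graph. Xu et al. (2021) proposed a condition under which a trained network should do the same. They showed that ReLU multilayer perceptrons (MLPs) can extrapolate linear functions. They then conjectured that a larger network extrapolates whenever its architecture supplies all the non-linear steps of the task. For shortest paths the only non-linear step is a minimum over neighbors, so min-aggregation should suffice. They proved the conjecture for a one-layer GNN that computes the maximum degree, in the neural tangent kernel (NTK) regime. For shortest paths they supported it by experiments with three layers.

We show that three layers are exactly where the conjecture breaks in that regime. With one or two layers, a finite training set yields a predictor that is accurate on all graphs. With three or more, there are pairs of trees whose answers differ by one and which the kernel can barely distinguish. No choice of training data repairs this.

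The cause is the encoded non-linearity itself. A GNN takes the minimum separately in each channel, and each channel of a wide network contains a Gaussian process inherited from the initialization. Two rounds of aggregation create so many distinct node states that this process becomes unbounded in the third round. A suitable set of irrelevant neighbors then wins the minimum in almost every channel. We call such a neighborhood a *mask*.

We then leave the kernel regime. One might expect learned features to remove the effect, since a bounded change of the weights can implement Bellman–Ford exactly. But gradient methods never touch a first-layer unit that is inactive on the training set. We prove that an arbitrarily small fixed fraction of such units creates masks, whatever bounded change training makes to the other weights.

In summary, linear alignment does not guarantee extrapolation, even for the architecture that motivated it. The initialization matters too: the obstruction disappears if the output layer of each module starts at zero.

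### 1.1 Related work

Algorithmic alignment was introduced by Xu et al. (2020), and its connection to dynamic programming is developed by Dudzik and Veličković (2022). Veličković et al. (2020) observe that max-aggregation helps GNNs execute graph algorithms on larger inputs.

Recent guarantees add structure to the learner. Nerem et al. (2025) and Wittig et al. (2026) show that near-minimizers of suitably regularized losses execute Bellman–Ford on all graphs. Numeroso (2026) shows that accurate networks with non-negative weights contain exact dynamic programs. Fetrat Qharabagh et al. (2026) train modules in the NTK regime on local instructions, for graphs of bounded degree. Nerem et al. (2026) study the expressive power of random-feature message passing across graph sizes. We study end-to-end training of all layers.

On the negative side, Yehudai et al. (2021) construct global minima that fail on unseen local structures. Our lower bounds apply to every predictor that training can produce in the regimes considered. The mechanism is related to the large metric entropy of convex sets (Dudley, 1974; Bronshtein, 1976), since the minimum of a Gaussian process over a set is, up to signs, a support function. Francazi et al. (2024) observe that max-pooling amplifies the bias of untrained classifiers. To our knowledge, the depth threshold and the lower bounds below are new.

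## 2 Preliminaries

Fix a depth $K$. An *instance* $G$ is an undirected graph with edge weights in $[0,1]$, a source $s$, and a target $t\ne s$ within $K$ hops of $s$. The source has a self-loop of weight zero. Each edge gives two arcs, and isolated nodes are ignored. The label $g(G)\in[0,K]$ is the least weight of an $s$–$t$ path with at most $K$ edges.

**Definition 1.** (Extrapolation error). The extrapolation error of $f$ is $\sup_G|f(G)-g(G)|$, over instances of all sizes.

For $x,y\in\mathbb R^m$ we write $\langle x,y\rangle=\frac1m\sum_jx_jy_j$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_4^4=\frac1m\sum_jx_j^4$. Matrix norms are not normalized. Coordinates are also called *channels*. Minima, maxima and the ReLU $\sigma$ act channelwise.

**Graph neural networks.** The message along an arc $e=(v,u)$ of weight $w_e$, and the state of node $u$, are

$$Z^{(k)}_e=B_k\,\sigma\big(A_kh_u^{(k-1)}+A_k'h_v^{(k-1)}+a_kw_e+b_k\big),\qquad h_u^{(k)}=\min_{e\text{ into }u}Z_e^{(k)}.\tag{1}$$

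All hidden layers and states have width $m$. The prediction is $f(G)=\langle\beta,h_G\rangle$, where $h_G$ is the minimum of $Z_e^{(K)}$ over a set of *output arcs*. Unless stated otherwise, our results hold for both of the following readouts.

- *Node readout.* The output arcs are those into $t$, and $h_u^{(0)}=1\{u\ne s\}$.
- *Pooled readout.* All arcs are output arcs, and $h_u^{(0)}=(1\{u\ne s\},1\{u\ne t\})$.

The pooled readout with $K=3$ is the architecture in the shortest path experiments of Xu et al. (2021), up to bias terms and the encoding of node features.

The $m\times m$ parameters are called *matrices*, and start with independent $N(0,1/m)$ entries. The *vectors* are $a_k,b_k,\beta$ and the columns of $A_1,A_1'$, and start with independent $N(0,1)$ entries.

**Hypothesis 1.** (Linear algorithmic alignment; Xu et al., 2021, paraphrased). Suppose a network computes $g$ when its MLP modules are replaced by suitable linear maps. Then for each $\epsilon>0$, gradient descent with squared loss on some finite training set yields error below $\epsilon$.

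The original statement does not specify the norm, and we use Definition 1. Corollary 1 gives an average-case result as well.

Network (1) satisfies the premise. For the node readout, use the message $Kh_v^{(0)}+w_e$ in the first layer and $h_v+w_e$ afterwards. For the pooled readout, also carry $1\{u\ne t\}$ in a second channel and add $K$ times it to the last message.

## 3 How Aligned GNNs Extrapolate in the NTK Regime

As in Xu et al. (2021), training in the NTK regime means kernel gradient descent with the infinite-width tangent kernel (Jacot et al., 2018; Du et al., 2019). Appendix A gives this kernel. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). For every training set, stopping time and ridge penalty, the learned predictor lies in $\mathcal H$. If the random initial output $f_0$ is retained, it lies in $f_0+\mathcal H$.

### 3.1 Three Layers Cannot Extrapolate

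**Theorem 1.** (Failure of linear alignment). *Let $K\ge3$ and $\theta>0$. For all large $n$ there are instances $G_0,G_1$ with at most $n$ nodes such that $g(G_1)-g(G_0)=1$ and*

$$|f(G_1)-f(G_0)|\le\|f\|_{\mathcal H}\,\exp\big(-(\log n)^{1-\theta}\big)\qquad\text{for all }f\in\mathcal H.$$

*Hence every $f\in\mathcal H$ has extrapolation error at least $1/2$. Almost surely, so does every $f\in f_0+\mathcal H$.*

The proof is in Appendix B.4. Apart from the loop at $s$, the two instances are trees, and they differ in one edge weight. The training set may contain the whole range of weights, so the failure is one of size alone. It appears on graphs of size $\exp((\log\|f\|_{\mathcal H})^{1+o(1)})$.

**Intuition.** First-layer messages are indexed by an edge weight. Second-layer messages are indexed by sets of weights, and third-layer messages by sets of such sets. The minimum of $n$ Gaussian variables at pairwise distance $\rho$ is of order $-\rho\sqrt{\log n}$ or lower. In the first two layers, $\rho$ must shrink so quickly with $n$ that the minimum stays bounded. In the third layer we find about $\sqrt n$ messages with $\rho=(\log n)^{-o(1)}$. Their minimum diverges, while the message from the source stays of order one.

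### 3.2 When Aligned GNNs Provably Extrapolate

**Theorem 2.** (Two layers extrapolate). *Let $K\le2$ and $\epsilon>0$. There is a finite sequence of correctly labeled instances such that one pass of kernel gradient descent over it, with squared loss and started from zero, gives extrapolation error at most $\epsilon$.*

The proof is in Appendix B.5. Together, the two theorems determine the depths at which Hypothesis 1 holds for shortest paths in the NTK regime.

## 4 How Aligned GNNs Extrapolate with Feature Learning

We now consider networks of finite width whose hidden features may change substantially.

### 4.1 Gradient-Based Training Cannot Remove Masks

A hidden unit of the first module is *dead* if its initial pre-activation is negative on every arc of every training graph.

**Definition 2.** (Gradient-based training). A training procedure is *gradient-based* if it leaves the incoming and outgoing weights of dead units unchanged, and the final values of all other parameters do not depend on those outgoing weights.

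This covers gradient descent, SGD, momentum and Adam, with any step sizes and any duration. The loss is arbitrary and may supervise intermediate node states.

**Definition 3.** (Bounded networks). A network is *$R$-bounded* if $\|W-W^0\|_F\le R$ for every matrix $W$ with initial value $W^0$, every vector has norm at most $R$, and $\|\beta\|_4\le R$.

This is the scale of the maximal update parametrization, in which features move by order one (Yang and Hu, 2021). For example, any fixed number of Adam steps in that parametrization gives an $R$-bounded network with high probability, with $R$ independent of $m$.

Boundedness does not prevent the network from expressing the algorithm. With the node readout, rank-one corrections to the matrices make every channel compute the Bellman–Ford update, and a constant $R$ suffices.

**Theorem 3.** (Failure with feature learning). *Fix $K\ge3$, $R>0$, $\eta\in(0,1)$ and a sufficiently large $n$. Train by any gradient-based procedure on any training set with weights in $[0,1-\eta]$. The following holds with probability $1-o(1)$ as $m\to\infty$, uniformly over procedures and training sets. If the trained network $f$ is $R$-bounded, then there are instances $G_0,G_1$ with at most $n$ nodes such that*

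$$g(G_1)-g(G_0)=1,\qquad|f(G_1)-f(G_0)|\le(\log n)^{-1/5}.$$

The proof is in Appendix B.6.

**Interpretation of conditions.** The number of training graphs, their sizes and the training time may all grow with $m$. The hard instances use weights slightly above those seen in training. Some such condition is needed at this generality, because Definition 2 allows a procedure to install the exact algorithm on all units that are not dead. Every finite sample of uniform $[0,1]$ weights leaves a margin $\eta>0$. In that case the hard instances stay within the range of the weight distribution.

The test graphs need not be chosen adversarially. Let $\mathcal P_n$ be the Erdős–Rényi graph $G(n,\lambda/n)$ with independent uniform $[0,1]$ weights. Choose $t$ uniformly among the nodes that have some node at hop distance exactly $K$, and then choose $s$ uniformly at that distance.

**Corollary 1.** *In the setting of Theorem 3, use the pooled readout and fix $\lambda,\epsilon>0$. There is $n_1$ such that, with probability $1-o(1)$ as $m\to\infty$, if $f$ is $R$-bounded then*

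$$\mathbb E_{G\sim\mathcal P_n}\big(f(G)-g(G)\big)^2\ge K/12-\epsilon\qquad\text{for all }n\ge n_1.$$

The constant prediction $K/2$ has limiting error $K/12$. So on large sparse random graphs, the trained network does no better than a constant. The proof is in Appendix B.7.

### 4.2 Initializations That Remove the Obstruction

**Proposition 1.** (Zero initialization). *Suppose instead that all $B_k$ start at zero, and that the other initial matrices have operator norm at most $3$. For all $K,R,\epsilon$ there is a finite training set, with weights below $1$ and independent of $m$, such that the extrapolation error of every $R$-bounded network is at most its largest training error plus $\epsilon$.*

The proof (Appendix B.8) is a covering argument in the style of Wittig et al. (2026). The proposition does not say that training reaches a small error. It identifies the source of the failure: for $K\ge3$ and Gaussian $B_k$, Theorem 3 applies to the very same training set.

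## 5 Connections to Other Settings

**Other algorithms.** Theorems 1 and 3 use the task only through the labels of $G_0$ and $G_1$. They apply to any target that distinguishes these instances. By a change of signs they also apply to max-aggregation.

**Weight decay.** Decoupled weight decay multiplies the initialization by a deterministic factor $\gamma$. Our proofs do not use the values of the initial variances, so Theorem 3 holds for every fixed $\gamma>0$, with $\gamma W^0$ in place of $W^0$. It does not cover penalties that erase the initialization. This is consistent with the benefit of regularization found by Nerem et al. (2025).

**Attention.** Veličković et al. (2025) show that softmax attention disperses as the input grows. A hard minimum selects one neighbor in each channel. Our results show that the selection can still disperse across channels.

## 6 Conclusion

Linear algorithmic alignment is not sufficient for extrapolation. For shortest paths it suffices in the NTK regime exactly up to depth two, and bounded feature learning does not remove the failure at greater depth. Our constants are large, so the results do not contradict experiments on graphs of moderate size. They also leave open narrow networks, and training that moves an unbounded distance from the initialization.

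## A Theoretical Background

**Gaussian tools.** We use the following standard facts (Ledoux and Talagrand, 1991; Bogachev, 1998).

**(G1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2L^2}$. This applies to suprema and infima of Gaussian variables with standard deviations at most $L$. An $m\times m$ matrix with independent $N(0,1/m)$ entries has operator norm at most $3$ with probability at least $1-e^{-m/2}$.

**(G2)** For $N$ centered jointly Gaussian variables with standard deviations at most $L$, the $L^4$ norm of $\max_i|G_i|$ is at most $CL\sqrt{\log 2N}$. If their pairwise $L^2$ distances are at least $\rho$, then $\mathbb E\min_iG_i\le-c\rho\sqrt{\log N}$ (Sudakov). Both constants are absolute.

**(G3)** If the increments of one centered Gaussian process are dominated in $L^2$ by those of another, then so is its expected supremum (Sudakov–Fernique).

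**(G4)** Let $Z$ be a Gaussian vector. Let $|F|$ be the norm of a vector $F$ in the RKHS of its covariance, which we call the *cost* of $F$. The Cameron–Martin formula and Hölder's inequality give, for all Borel sets $E$ and $\zeta>0$,

$$\mathbb P(Z\in E+F)\ge\mathbb P(Z\in E)^{1+\zeta}\exp\Big(-\tfrac{1+\zeta}{2\zeta}|F|^2\Big).$$

We use $\zeta=1$ unless stated otherwise.

**(G5)** Suppose the index set of a centered Gaussian process has $\epsilon$-covering numbers at most $\exp(C\epsilon^{-p})$ in the $L^2$ metric, with $p<2$. Then the process has a bounded, uniformly continuous version whose supremum has all moments (Dudley). It lies uniformly within $\epsilon$ of any given function in its RKHS with positive probability.

**(G6)** Suppose independent matrices $W$ with independent $N(0,1/m)$ entries are observed through adaptively chosen products $Wx$. Given the observations, they are distributed as $WQ+\widetilde WQ^\perp$. Here $Q$ projects onto the span of the vectors applied to $W$, $Q^\perp=I-Q$, and the $\widetilde W$ are fresh independent copies (see, e.g., Bayati and Montanari, 2011).

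**The tangent kernel.** In the NTK parametrization the output is $\sqrt m\langle\beta,h_G\rangle$, and gradients are taken with respect to the standardized entries. The readout is centered and independent of the other parameters, so the rules of Yang (2020) give the following limit.

For arcs $e=(v,u)$ and $e'=(v',u')$, possibly in different graphs, let $z^{(k)}$ and $Z^{(k)}$ be centered scalar Gaussian processes with covariances

$$\Sigma_k(e,e')=\mathbb E\big[h^{(k-1)}_u\cdot h^{(k-1)}_{u'}+h^{(k-1)}_v\cdot h^{(k-1)}_{v'}\big]+w_ew_{e'}+1,\qquad\Gamma_k(e,e')=\mathbb E\,\sigma(z^{(k)}_e)\sigma(z^{(k)}_{e'}),$$

and let $h_u^{(k)}=\min_{e\text{ into }u}Z_e^{(k)}$. On finitely many graphs, the empirical law of the channels at initialization converges to the law of these variables, together with second moments.

Let $e_u$ be the minimizing arc into $u$ in layer $k$, with ties broken in a fixed order. Put $\Theta_0=0$ and

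$$\Psi_k(e,e')=\Gamma_k(e,e')+\mathbb P\big(z^{(k)}_e,z^{(k)}_{e'}>0\big)\big[\Sigma_k(e,e')+\Theta_{k-1}(u,u')+\Theta_{k-1}(v,v')\big],$$

$$\Theta_k(u,u')=\mathbb E\,\Psi_k(e_u,e_{u'}).$$

If $e_G$ is the minimizing output arc of $G$, the tangent kernel is

$$\mathrm{NTK}(G,G')=\mathbb E\big[Z^{(K)}_{e_G}Z^{(K)}_{e_{G'}}+\Psi_K(e_G,e_{G'})\big].\tag{2}$$

## B Proofs

### B.1 Masks: Setup and Statements

Fix $K\ge3$, $R$, $\eta$ and $\theta\in(0,1/4)$. The constants $c,C>0$ depend only on these and may change from line to line. Let $n$ be large and put $\Lambda=(\log n)^{1/2-\theta}$.

Let $c_0$ be the absolute constant from Step 3 of Appendix B.3. Let $D$ be the least even integer for which $N=\lfloor e^{\sqrt D}\rfloor$ satisfies $N^{c_0/2}\ge\log n$. Then $N\le(\log n)^{3/c_0}$. Define

$$\delta=\frac{\eta}{4D},\qquad w_i=1-\frac\eta2+i\delta\quad(0\le i\le D),\qquad\mathcal W=\{w_0,\dots,w_D,1\}.$$

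A node is *unmarked* if all its input features equal one. Let $\mathcal T$ be the finite set of rooted trees with at most $n/2$ nodes, all unmarked, with weights in $\mathcal W$, in which every edge between nodes of depth at most $K-1$ has weight $1$. For a large constant $C_1$, a tree in $\mathcal T$ is a **mask** if

- every last-layer message into its root has norm at most $C_1$, and
- the final state of its root is at most $-\Lambda$ in all but a fraction $C_1/\Lambda^2$ of the channels.

**The first two layers.** Between unmarked nodes, the first message is $Z(w)=B_1\sigma(aw+\bar b)$, where $a=a_1$ and $\bar b=b_1+(A_1+A_1')\mathbf 1$. Put $\bar h_1=Z(1)$, and for $k\ge2$ put

$$\phi_k(x)=\sigma(A_k\bar h_{k-1}+A_k'x+a_k+b_k),\qquad\bar h_k=B_k\phi_k(\bar h_{k-1}).$$

A node whose $k$-hop neighborhood has no marks and only unit weights has state $\bar h_k$ after $k$ layers.

Call $S\subset\mathcal W$ *admissible* if it contains $S_0=\{w_0,w_2,\dots,w_D,1\}$. Put $x_S=\min_{w\in S}Z(w)$ and $y_S=\phi_2(x_S)$. Then

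$$x_S=x_{S_0}-\max_{w_i\in S}\gamma_i,\qquad\gamma_i=\sigma\big(x_{S_0}-Z(w_i)\big).\tag{3}$$

Here $\gamma_i=0$ for even $i$, and $\gamma_i\le|Z(w_{i-1})-Z(w_i)|$ for odd $i$. If the vectors and the operator norms of the matrices are bounded, then $Z$ is $C$-Lipschitz, and therefore

$$\|\gamma_i\|\le C\delta,\qquad\|x_S\|,\|y_S\|\le C,\qquad\|y_S-y_{S_0}\|\le C/\sqrt D.\tag{4}$$

The second bound follows by summing the increments of $Z$, and the third from $\|\max_i\gamma_i\|^2\le\sum_i\|\gamma_i\|^2$.

Call a network **tame** if $\big\|\max_{S\in\mathcal C}|B_2y_S|\big\|\le C_*$ for every collection $\mathcal C$ of at most $N$ admissible sets.

**Lemma 1.** *For a constant $C_*$ independent of $n$, with probability $1-o(1)$ over the initialization, all $R$-bounded networks are tame.*

**Untrained units.** Let $J$ be the set of first-layer units $j$ such that, at initialization, row $j$ of $A_1$ and of $A_1'$ is non-negative, $a_j\in[1,2]$, and $\tau_j=-\bar b_j/a_j\in(1-\eta,1)$. On any arc of weight $w\le1-\eta$, the pre-activation of such a unit is at most $a_j(w-\tau_j)<0$. So these units are dead in the setting of Theorem 3.

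Let $P_J$ be the coordinate projection onto $J$, and put

$$k_J(w,w')=\big\langle P_J\sigma(aw+\bar b),P_J\sigma(aw'+\bar b)\big\rangle,\qquad k_0(w,w')=\int_{1-\eta}^1\sigma(w-\tau)\sigma(w'-\tau)\,d\tau.$$

By the law of large numbers, $k_J$ converges to the same integral with a weight function bounded below by an absolute constant $2c_*$. The matrix $k_0$ is positive definite on $\mathcal W$, since the functions $\sigma(w-\cdot)$ are linearly independent. Hence, with probability $1-o(1)$,

$$k_J\succeq c_*k_0\quad\text{on }\mathcal W.\tag{5}$$

**Proposition 2.** (Existence of masks). *Let the vectors and $J$ be deterministic, with vector norms at most $R$, and suppose (5) holds. Let $B_1=M+\widetilde WP_J$, and let every other matrix have the form $M+\widetilde WQ^\perp$. Here each $M$ is deterministic with $\|M\|_{\rm op}\le R+3$, each $Q$ is a deterministic orthogonal projection of rank at most $r$, and the $\widetilde W$ are independent with $N(0,1/m)$ entries. Then there is $c_n>0$, independent of $r$, such that for $m\ge m_0(n,r)$,*

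$$\mathbb P(\text{the network is tame and has no mask})\le e^{-c_nm}.$$

### B.2 Proof of Lemma 1

For any matrix $\Delta$ and vector $y$, Cauchy–Schwarz gives

$$|(\Delta y)_j|\le\rho_j\|y\|,\qquad\text{where }\tfrac1m\textstyle\sum_j\rho_j^2=\|\Delta\|_F^2.\tag{6}$$

So $B_2-B_2^0$ contributes at most $C$ to the maximum in the definition of tameness. With high probability, so does $B_2^0y_{S_0}$. It remains to bound $\|\max_{S\in\mathcal C}|B_2^0d_S|\|$, where $d_S=y_S-y_{S_0}$.

Condition on the other initial matrices, and assume their operator norms are at most $3$. Let $\vartheta$ range over the $R$-bounded values of the parameters that determine $d_S$. This range does not depend on $B_2^0$.

Fix $\mathcal C$, an assignment $j\mapsto S(j)\in\mathcal C$, and a vector $v$ in a $\frac12$-net of the unit sphere. There are at most $C_D(5N)^m$ such choices, with $C_D$ independent of $m$. It suffices to bound, for all of them, the supremum over $\vartheta$ of $\frac1m\sum_jv_j(B_2^0d_{S(j)})_j$. This process has the law of $\sum_Sc_S\langle g_S,d_S\rangle$, where $\sum_Sc_S^2=1$ and the $g_S$ are independent standard Gaussian vectors.

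We remove one layer at a time, as in Bartlett and Mendelson (2002). Write $\mathcal G(F)=\mathbb E\sup_\vartheta\sum_Sc_S\langle g_S,F_S\rangle$. This is subadditive in $F$, and is at most $\sup\|F\|$ when $F_S$ does not depend on $S$. By (G3), applying a fixed $L$-Lipschitz map multiplies it by at most $L$. With $\Delta$ the update of $A_2'$, we obtain

$$\mathcal G(d)\le C+3\,\mathcal G(x)+\mathcal G(\Delta x).$$

Let $\mathbf G$ and $\mathbf X$ have columns $g_S$ and $c_Sx_S$. The last term is at most $\frac Rm\,\mathbb E\|\mathbf G\|_{\rm op}\sup\|\mathbf X\|_F\le C$ for $m\ge N$. By (3), (G3) and (4),

$$\mathcal G(x)\le C+\mathbb E\sup_\vartheta\sum_{i=0}^D\langle g_i,\gamma_i\rangle\le C+C(D+1)\delta\le C.$$

Finally, the process has variance at most $C/(Dm)$ by (4). By (G1), its supremum exceeds its mean by $1$ with probability at most $e^{-cDm}$. Since $\log N\le\sqrt D$, a union bound finishes the proof. ∎

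### B.3 Proof of Proposition 2

**Overview of proof.** We reveal the matrices in order. Step 1 shows that one aggregation creates exponentially many distinguishable states. Step 2 finds a well-separated cluster among them. Step 3 shows that the minima over subsets of this cluster are both numerous and far apart. Step 4 builds the mask.

"With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-c_nm}$ for $m\ge m_0(n,r)$, where $c_n$ does not depend on $r$. The number of such events that we use depends only on $n$. W.o.p. all matrices have operator norm at most $R+6$, so (4) holds.

**Setup and preparation.** Let $\Pi$ project onto the orthogonal complement of the ranges of all the $Q$, and put $|x|_\circ=\|\Pi x\|$. Given $x$, each channel of $\widetilde WQ^\perp x$ is Gaussian with variance $\|Q^\perp x\|^2\ge|x|_\circ^2$.

**Lemma 2.** *Let the coordinates of $X\in\mathbb R^m$ be $C$-Lipschitz functions of independent standard Gaussian vectors. If $\frac1m\sum_j\operatorname{Var}X_j\ge v$, where $v>0$ does not depend on $m$ or $r$, then $|X|_\circ\ge\sqrt v/2$ w.o.p.*

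*Proof.* We have $\mathbb E|X|_\circ^2\ge\frac1m\sum_j\Pi_{jj}\operatorname{Var}X_j\ge v-Cr/m$. Also $|X|_\circ$ is $C/\sqrt m$-Lipschitz. Apply (G1). ∎

**Lemma 3.** *If $U,U'$ are jointly Gaussian and $\mathbb P(U>0)\ge p$, then $\operatorname{Var}(\sigma(U)-\sigma(U'))\ge p^3v/32$, where $v=\min\{\operatorname{Var}U,\operatorname{Var}(U-U')\}$.*

*Proof.* When $U>0$, the difference equals $U$ or $U-U'$. Each of these lies within $p\sqrt v/4$ of a given number with probability at most $p/4$. So the difference is at least that far from its mean with probability at least $p/2$. ∎

**Lemma 4.** *Let $(Z_i)_{i\in I}$ be random vectors, $*\in I$ and $I_0\subset I\setminus\{*\}$. Suppose that in each of certain "good" channels, $*$ is the minimizer with probability at least $c$. Suppose also that for each $i\in I_0$,*

$$\frac1m\sum_{j\text{ good}}\mathbb P\big(Z_{ij}\le Z_{lj}-\gamma\text{ for all }l\ne i\big)\ge p.$$

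*Then there are at least $e^{|I_0|/8}$ sets $S$ with $I\setminus I_0\subset S\subset I$ such that, for any two of them, $X=\min_SZ-\min_{S'}Z$ satisfies $\frac1m\sum_j\operatorname{Var}X_j\ge c\gamma^2p|I_0|/4$.*

*Proof.* By the Gilbert–Varshamov bound, choose the sets with pairwise symmetric differences at least $|I_0|/4$. The displayed events are disjoint, and $|X_j|\ge\gamma$ on those with $i\in S\triangle S'$. If $*$ is the minimizer then $X_j=0$. By Cauchy–Schwarz, $\operatorname{Var}X_j\ge\mathbb P(X_j=0)\,\mathbb EX_j^2$. Sum over the good channels. ∎

For $\rho\le1$, a family $(x_i)$ is **$\rho$-spread with anchor $x_*$** if

$$\|x_i\|,\|x_*\|\le C,\qquad|x_*|_\circ\ge c,\qquad|x_i-x_*|_\circ\ge c,\qquad|x_i-x_l|_\circ\ge c\rho\quad(i\ne l).$$

**Lemma 5.** *Let $k\ge2$. Let $(x_i)$ be determined by the layers before $k$ and be $\rho$-spread with anchor $\bar h_{k-1}$. Then w.o.p., with new constants:*

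*(a) $(\phi_k(x_i))$ is $\rho$-spread with anchor $\phi_k(\bar h_{k-1})$;*

*(b) $(\min\{B_k\phi_k(x_i),\bar h_k\})$ is $\rho$-spread with anchor $\bar h_k$.*

*Proof.* The upper bounds follow from the operator norms.

For (a), let $U_i$ be the pre-activation of $\phi_k(x_i)$ in one channel, allowing $i=*$. Its variance is at least $c$, because of the independent term $A_k\bar h_{k-1}$. Its mean is at most $C$ in absolute value in at least half of the channels. In those channels $\mathbb P(U_i>0)\ge c$. Also $\operatorname{Var}(U_i-U_l)\ge|x_i-x_l|_\circ^2$. Apply Lemma 3 to the pairs $(U_i,U_l)$ and $(U_*,0)$, and then Lemma 2.

For (b), condition on the outcome of (a). The minimum equals $\bar h_k-\sigma(U_i)$, where now $U_i=\bar h_k-B_k\phi_k(x_i)$. By (a), the channels of $U_i$ and $\bar h_k$ have variance at least $c$, and those of $U_i-U_l$ have variance at least $c\rho^2$. Argue as before with the pairs $(U_i,U_l)$ and $(U_i,0)$. ∎

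**Step 1: the first aggregation.** *We claim that w.o.p. there are $e^{cD}$ admissible sets whose states $x_S$ are $e^{-C\log^2D}$-spread with anchor $\bar h_1$.*

The channels $Z_j(\cdot)$ are independent Gaussian processes with covariance $k_J$. If $F(1-\eta)=F'(1-\eta)=0$, then $F(w)=\int_{1-\eta}^1F''(\tau)\sigma(w-\tau)\,d\tau$. By (5), the restriction of such an $F$ to $\mathcal W$ has cost at most $C\|F''\|_{L^2}$.

Let $Z'$ be the right derivative. Since $\mathbb E\|B_1x\|^2\le C\|x\|^2$, we have $\mathbb E\|Z'(w)\|^2\le C$. Hence at least $90\%$ of the channels satisfy $\mathbb E\max_{w\in\mathcal W}|Z_j(w)-Z_j(1)|^2\le C$. Call these channels good. In a good channel, apply (G4) with an $F$ that vanishes up to $w_D$ and has $F(1)=\pm C$. This gives

$$\mathbb P\big(Z_j(1)<\min_iZ_j(w_i)\big)\ge c,\qquad\mathbb P\big(Z_j(1)\ge\max_iZ_j(w_i)+1\big)\ge c.\tag{7}$$

Next we show that many grid points can be the minimizer. Let $\lambda$ range over $\delta,2\delta,4\delta,\dots$, up to the first value that is at least $\eta/4$. Put

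$$V_{ij}=Z_j'(w_i)^2+\sum_\lambda\lambda^{-2}\int_{|w-w_i|\le\lambda}\big(Z_j'(w)-Z_j'(w_i)\big)^2dw.$$

Let $\nu$ put mass $a_l^2/m$ at the kink $-\bar b_l/a_l$ of each unit with $a_l\ne0$. Its total mass is at most $R^2$. For $|w-w_i|\le\lambda$,

$$\mathbb E\|Z'(w)-Z'(w_i)\|^2\le C\,\nu([w_i-\lambda,w_i+\lambda]).$$

The right side averages to at most $C\lambda$ over odd $i$. So $\mathbb EV_{ij}$ averages to at most $C\log D$ over odd $i$ and all $j$. By Markov's inequality there is a set $I_0$ of at least $D/4$ odd indices, each of which has $\mathbb EV_{ij}\le C\log D$ in at least $90\%$ of the channels.

Fix such a pair $(i,j)$ with $j$ good, and let $L=C\sqrt{\log D}$. With probability at least $1/2$ we have $V_{ij}\le L^2$ and $|Z_j(1)-Z_j(w_i)|\le L$. Split the possible slopes $Z_j'(w_i)\in[-L,L]$ into intervals of length $\sqrt\delta$, and apply Cauchy–Schwarz to the integrals in $V_{ij}$. We obtain a deterministic $\kappa\in[-L,L]$ such that, with probability at least $c\sqrt\delta/L$,

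$$|Z_j(1)-Z_j(w_i)|\le L,\qquad|Z_j(w_l)-Z_j(w_i)-\kappa(w_l-w_i)|\le3L|w_l-w_i|^{3/2}\ \text{ for all }l.\tag{8}$$

On $[w_0,w_D]$, define

$$F(w_i+x)=-\kappa x+5L\,x^2(x^2+\delta^2)^{-1/4}.$$

Extend $F$ by cubic pieces to a $C^1$ function with $F(1-\eta)=F'(1-\eta)=0$ and $F(1)=2L$. On $[w_0,w_D]$ we have $|F''|\le CL(x^2+\delta^2)^{-1/4}$, so $\|F''\|_{L^2}^2\le CL^2\log D\le C\log^2D$.

For $|x|\ge\delta$, the second term of $F$ is at least $4L|x|^{3/2}$. So adding $F$ to any vector satisfying (8) makes $w_i$ the minimizer over $\mathcal W$, with a gap of at least $\delta^{3/2}$. By (G4), such a gap occurs with probability at least $e^{-C\log^2D}$.

Apply Lemma 4, with the weight $1$ as the index $*$. By (7), in a good channel $x_S-\bar h_1$ is zero with probability at least $c$, and at most $-1$ with probability at least $c$. So its variance is at least $c$. Also $\operatorname{Var}Z_j(1)\ge c$ by (5). Lemma 2 proves the claim.

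**Step 2: a separated cluster.** By Lemma 5(a), the corresponding $y_S$ are w.o.p. spread with anchor $y_*=\phi_2(\bar h_1)$. Condition on them, and write $B_2=M+\widetilde WQ^\perp$. The $e^{cD}$ points $Q^\perp y_S$ have pairwise distances between $\varepsilon=e^{-C\log^2D}$ and $C/\sqrt D$.

Let $b(\ell)$ be the largest number of these points within distance $\ell$ of one of them. It increases from $1$ to $e^{cD}$ over $O(\log^2D)$ doublings of $\ell$. So there is $\ell\in[\varepsilon,C/\sqrt D]$ with

$$b(\ell)/b(\ell/2)\ge e^{cD/\log^2D}\ge8N.$$

Take a ball attaining $b(\ell)$, with center $Q^\perp y_0$. A maximal $\ell/2$-separated subset of it has at least $8N$ points. Among them, choose $N$ whose squared distances to the center differ by at most $\ell^2/8$. Call the corresponding vectors $y_1,\dots,y_N$, and put $q_i=Q^\perp(y_i-y_0)$. For $i\ne l$,

$$\|q_i\|\le\ell,\qquad\|q_i-q_l\|\ge\ell/2,\qquad\langle q_i-q_l,q_i\rangle\ge\ell^2/16.\tag{9}$$

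Note that $\ell\sqrt{\log N}\le1$ and $1/\ell=N^{o(1)}$.

**Step 3: the second aggregation.** *Let $\zeta=\theta c_0/6$. We claim that w.o.p. either the network is not tame, or there are at least $n$ nonempty sets $T\subset\{1,\dots,N\}$ whose states*

$$x_T=\min\Big\{\bar h_2,\ \min_{i\in T}B_2y_i\Big\}$$

*are $N^{-\zeta}$-spread with anchor $\bar h_2$.*

In one channel, write $(B_2y_i)_j=Z_i=\mu_i+G_i$ with $G_i$ centered. By (G2) and $\ell\sqrt{\log N}\le1$, we have $\mathbb E\max_iG_i^2\le C$. So $\|\max_i|\widetilde WQ^\perp y_i|\|\le C$ w.o.p. If $\|\max_{1\le i\le N}|My_i|\|$ exceeds $C_*+C$, the network is w.o.p. not tame, and we are done. Assume otherwise. Then $\|x_T\|\le C$ for all $T$ w.o.p. Moreover, in at least half of the channels, now called good, $|\mu_*|$ and $|\mu_1|,\dots,|\mu_N|$ are all at most $C$.

The shift $i\mapsto\langle Q^\perp y_i,e\rangle$ has cost at most $\|e\|$. In a good channel, $|Z_*|$ and all $|Z_i|$ are at most $C$ with probability at least $1/2$. Let $e$ be a large constant multiple of $\pm Q^\perp(y_0-y_*)$. That vector has norm at least $c$, while $\ell\to0$. So (G4) gives

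$$\mathbb P\big(Z_*<\min_{i\ge1}Z_i\big)\ge c,\qquad\mathbb P\big(Z_*\ge\max_{i\ge1}Z_i+C_2\big)\ge c,\tag{10}$$

where $C_2=1+\max_i\|y_i-y_*\|\le C$.

*Some subcluster has no frequent minimizer.* For $i\in I\subset\{1,\dots,N\}$, put

$$\pi_i(I)=\frac1m\sum_{j\text{ good}}\mathbb P\big(Z_i=\min_IZ\big).$$

We show that some nonempty $I$ has $\max_i\pi_i(I)\le N^{-c_0}$. Otherwise, by repeatedly removing an index that violates this bound, we can order the indices so that $\pi_i(\{i,\dots,N\})>N^{-c_0}$ for every $i$.

Fix a good channel, and split $[-C,C]$ into intervals of length $\ell$. All but $C\sqrt N/\ell$ indices $i$ are followed by at least $\sqrt N$ indices whose means lie in the same interval as $\mu_i$. For such an $i$ to beat all later indices, we need $G_i\le G_l+\ell$ for all those $l$.

Subtract $G_0$ from every variable. By (9) and (G2), the minimum of those $G_l-G_0$ has mean at most $-3x$, where $x=c'\ell\sqrt{\log N}\ge\ell$ and $c'$ is absolute. So either this minimum exceeds $-2x$, or $G_i-G_0\le-x$. By (G1), this has probability at most $2N^{-c_1}$, for an absolute $c_1\in(0,1/2)$. Summing over $i$ and averaging over channels gives

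$$N^{1-c_0}<C\sqrt N/\ell+2N^{1-c_1}.$$

This is false for $c_0=c_1/2$ and large $N$. Fix a set $I$ with the stated property.

*Many indices win by a gap.* For $i\in I$, let $E_i$ be the event that $Z_i=\min_IZ\le Z_*-C_2$. Put $p_i=\frac1m\sum_{j\text{ good}}\mathbb P(E_i)$. Then $p_i\le N^{-c_0}$, and $\sum_ip_i\ge c$ by (10). Sort the $p_i$ in decreasing order and compare with the harmonic series. This gives a set $I_0\subset I$ on which

$$p_i\ge\frac{c}{|I_0|\log N},\qquad\text{and hence}\qquad|I_0|\ge\frac{cN^{c_0}}{\log N}.$$

Now shift by $e=-q_i/\|q_i\|$. By (9), this increases each $Z_l-Z_i$, $l\in I\setminus\{i\}$, by at least $\ell/16$. It changes $Z_*-Z_i$ by at most $C_2-1$. By (G4) with exponent $1+\zeta$, the index $i$ therefore wins over $I\cup\{*\}$ by a gap $\ell/16$ with probability at least $c\,\mathbb P(E_i)^{1+\zeta}$. By Jensen's inequality, the average over channels is at least $cp_i^{1+\zeta}$.

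Lemma 4 gives at least $e^{|I_0|/8}-1\ge\exp(N^{c_0/2})\ge n$ nonempty sets $T$. The differences of their states have average variance at least $c\ell^2N^{-\zeta}/\log^2N\ge N^{-2\zeta}$. By (10), $x_T-\bar h_2$ has variance at least $c$ in each good channel. Each channel of $\bar h_2$ has variance at least $|y_*|_\circ^2\ge c$. Lemma 2 proves the claim.

**Step 4: the mask.** Keep $\lceil\sqrt n\rceil$ of the sets $T$, and note that $N^{-\zeta}\ge(\log n)^{-\theta/2}$. Build a rooted tree as follows.

1. For each $T$, attach to the root a path of $K-2$ unit edges.
2. To the end of that path, attach one child by a unit edge for each $i\in T$.
3. If $y_i=y_S$, give that child one leaf of weight $w$ for each $w\in S\setminus\{1\}$.

The tree has at most $1+\lceil\sqrt n\rceil(K+N(D+2))\le n/2$ nodes, so it belongs to $\mathcal T$.

A node of depth $d$ has state $\bar h_k$ whenever $d+k\le K-1$. Consider $d+k=K$. The children have states $x_S$ after one layer, and the ends of the paths have states $x_T$ after two. Each further step toward the root applies the map in Lemma 5(b). By Lemma 5, the last hidden vectors on the arcs into the root are w.o.p. $(\log n)^{-\theta/2}$-spread. In particular, the messages on these arcs have norm at most $C$.

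Given these hidden vectors, write the messages in channel $j$ as $\mu_{Tj}+G_{Tj}$. The average of $\mu_{Tj}^2$ over $T$ and $j$ is at most $C$. So in all but a fraction $C/\Lambda^2$ of the channels, $\mu_{Tj}\le\Lambda$ for at least half of the sets $T$. By (G2), the minimum of $G_{Tj}$ over these sets has mean at most

$$-c(\log n)^{1/2-\theta/2}\le-3\Lambda.$$

By (G1), it is at most $-2\Lambda$ except with probability $e^{-c\Lambda^2}$. The channels are independent, so Hoeffding's inequality shows that the tree is w.o.p. a mask. ∎

### B.4 Proof of Theorem 1

**The hard pair.** Given a tree in $\mathcal T$, attach to its root a path that ends at $s$. The last edge has weight $w\in\{0,1\}$, and the others have weight $1$. For the node readout, the path has $K$ edges and $t$ is the root. For the pooled readout, it has $K+1$ edges and $t$ is the neighbor of $s$. Call the instance $G_w$. Then $g(G_1)-g(G_0)=1$.

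The root still has states $\bar h_k$ for $k\le K-1$. So the last-layer messages from the tree into the root are unchanged, and they are output messages of both instances. The only output messages that depend on $w$ lie on the added path. We call these *varying*. There are at most $2K+3$ of them. Each added node has at most two incoming arcs, so the varying messages have norm at most $C$ when the vectors and operator norms are bounded.

**Passing to the limit.** Take $\eta=1/2$ and $R=2$, and consider the network at initialization. Condition on the vectors and on the columns of $B_1$ outside $J$. Lemma 1, (5), and Proposition 2 with $r=0$ show that a mask exists with probability $1-o(1)$.

Since $\mathcal T$ is finite, some fixed tree is a mask with probability bounded away from zero along a sequence of widths. In the infinite-width limit, its messages into the root therefore have variances at most $C_1^2$, and their minimum has a median at most $-\Lambda$. The varying messages have variances at most $C$.

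Let $E$ be the event that this minimum exceeds $-\Lambda/2$, or that some varying message of $G_0$ or $G_1$ is at most $-\Lambda/2$. By (G1), $\mathbb P(E)\le Ce^{-c\Lambda^2}$. Outside $E$, the same arc is the minimizing output arc of both instances, and its computation is identical in the two. Thus only $E$ contributes to the squared kernel distance

$$d^2=\mathrm{NTK}(G_0,G_0)+\mathrm{NTK}(G_1,G_1)-2\,\mathrm{NTK}(G_0,G_1).$$

By (G2) and induction on $k$, on graphs with at most $n$ nodes, $\Psi_k$ and the fourth moment of $\max_e|Z_e^{(k)}|$ are at most $(\log n)^C$. Cauchy–Schwarz in (2) gives

$$d^2\le(\log n)^C\,\mathbb P(E)^{1/2}\le\exp\big(-c(\log n)^{1-2\theta}\big).$$

Since $\theta$ was arbitrary and $|f(G_1)-f(G_0)|\le d\,\|f\|_{\mathcal H}$, the stated bound follows. Letting $n\to\infty$ gives error at least $1/2$.

Finally, the covariance of $f_0$ is the first term of (2). So $f_0(G_1)-f_0(G_0)$ has variance at most $d^2$, and tends to zero almost surely along a subsequence. This proves the last assertion. ∎

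### B.5 Proof of Theorem 2

**The message processes are bounded.** The $L^2$ distance between $Z^{(k)}_e$ and $Z^{(k)}_{e'}$ is at most that between $z^{(k)}_e$ and $z^{(k)}_{e'}$. The process $Z^{(1)}$ is indexed by finitely many intervals and has Lipschitz $L^2$ increments, so (G5) applies to it.

By Kolmogorov's continuity theorem, $Z^{(1)}$ is $\frac34$-Hölder with a square-integrable constant. Rounding the weights to multiples of $\delta$ therefore changes $h_u^{(1)}$ by at most $C\delta^{3/4}$ in $L^2$. After rounding, there are at most $2^{C/\delta}$ possible states. So (G5) also applies to $Z^{(2)}$, with $p=4/3$. In particular, $\kappa=\sup_G\mathrm{NTK}(G,G)$ is finite.

**Uniform approximation.** If $\xi$ lies in the Gaussian space of $z^{(k)}$, symmetry gives $\mathbb E[2\xi\sigma(z_e^{(k)})]=\mathbb E[\xi z_e^{(k)}]$. So the RKHS of $\Gamma_k$ contains that of $\Sigma_k$. It therefore contains every function

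$$F(e)=\mathbb E[\xi_1\cdot h_u^{(k-1)}]+\mathbb E[\xi_2\cdot h_v^{(k-1)}]+\alpha w_e,\qquad\xi_1,\xi_2\in L^2,\ \alpha\in\mathbb R.$$

By (G5), the event $E=\{\sup_e|Z^{(k)}_e-F(e)|\le\epsilon'\}$ has positive probability. With $\xi=1_E/\mathbb P(E)$, every finite set $\mathcal A$ of arcs satisfies

$$\Big|\mathbb E\big[\xi\min_{e\in\mathcal A}Z_e^{(k)}\big]-\min_{e\in\mathcal A}F(e)\Big|\le\epsilon'.$$

Apply this layer by layer to the linear messages given after Hypothesis 1, with $\epsilon'$ small. We obtain $f^*(G)=\mathbb E[\xi Z^{(K)}_{e_G}]$ with $\sup_G|f^*-g|\le\epsilon/2$. By (2), $f^*\in\mathcal H$.

**Choosing the training sequence.** We use the potential argument of Cesa-Bianchi et al. (1996). While some instance $G$ has residual $r=f(G)-g(G)$ with $|r|>\epsilon$, append it to the sequence and take the gradient step $f\leftarrow f-\frac r{2\kappa}\mathrm{NTK}(\cdot,G)$. Since $r\,(f-f^*)(G)\ge r^2/2$, this decreases $\|f-f^*\|_{\mathcal H}^2$ by at least $\epsilon^2/(4\kappa)$. So the process stops after finitely many steps. ∎

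### B.6 Proof of Theorem 3

**Overview of proof.** The trained weights may depend on the initial matrices in an arbitrary way, so we take a union bound over all possible updates. To afford it, we make the failure probability for one update smaller than $e^{-Lm}$ for any given $L$. We do this by repeatedly resampling the weights that training cannot see.

Let $\xi$ denote the columns of $B_1^0$ in $J$, and let $\mathbf W^0$ denote the initial matrices other than $B_1^0$. Condition on the initial vectors and on the other columns of $B_1^0$. With probability $1-o(1)$, (5) holds and those columns form a matrix of operator norm at most $3$.

**A net of updates.** An *update* $U$ consists of increments of Frobenius norm at most $R$ for the matrices, and new values of norm at most $R$ for the vectors, that leave the weights of the units in $J$ unchanged. Measure distance in the operator norm for matrices and in $\|\cdot\|$ for vectors.

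A matrix of Frobenius norm at most $R$ is within $\kappa$ of one of rank at most $R^2/\kappa^2$. So for each $\kappa>0$, the set of updates contains a $\kappa$-net $\mathcal U$ of size at most $e^{Lm}$, where $L$ does not depend on $m$. If all initial operator norms are at most $3$, the states on trees in $\mathcal T$ are Lipschitz in $U$, with a constant independent of $m$. Choose $\kappa$ so that passing to the nearest point of $\mathcal U$ changes them by at most $1$ in norm.

**Resampling.** Fix $U\in\mathcal U$. Let $F_U$ be the event that the network determined by $(\mathbf W^0,\xi,U)$ is tame and has no mask. Put $p_U=\mathbb P(F_U\mid\mathbf W^0)$.

Take independent copies $\xi_1,\dots,\xi_k$ of $\xi$. In round $l$, reveal $\xi_l$ and the products with $\mathbf W^0$ needed to evaluate the $l$-th network on all of $\mathcal T$ and to compute all $B_2y_S$. This determines whether $F_U$ holds for $\xi_l$. The total number $r$ of products depends only on $n$ and $k$.

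For each matrix, let $Q_l$ project onto the span of the vectors applied to it in the first $l$ rounds. Let $F_l$ be the event that $F_U$ holds for $\xi_l$ and that all $\|W^0Q_l\|_{\rm op}\le3$. This event is determined by the first $l$ rounds.

Condition on the first $l-1$ rounds, and suppose $F_{l-1}$ holds if $l>1$. By (G6), the $l$-th network satisfies the assumptions of Proposition 2. Its deterministic parts are the increments plus the matrices $W^0Q_{l-1}$, or, for $B_1$, plus the initial columns outside $J$. So $F_l$ has conditional probability at most $e^{-c_nm}$. Let $\Omega$ be the event that all matrices in $\mathbf W^0$ have operator norm at most $3$. Then

$$\mathbb E\big[1_\Omega\,p_U^k\big]\le\mathbb P(F_1\cap\dots\cap F_k)\le e^{-c_nkm}.$$

Because $c_n$ does not depend on $r$, we may take $k=\lceil2(L+1)/c_n\rceil$. Markov's inequality and a union bound give, for large $m$,

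$$\mathbb P\Big(\Omega\text{ and }\max_{U\in\mathcal U}p_U>e^{-c_nm/2}\Big)\le e^{Lm-c_nkm/2}\le e^{-m}.\tag{11}$$

**The trained network.** Let $\widehat U$ be the point of $\mathcal U$ nearest to the update made by training, or a fixed point of $\mathcal U$ if the trained network is not $R$-bounded. By Definition 2, $(\mathbf W^0,\widehat U)$ is independent of $\xi$. So (11) gives $\mathbb P(F_{\widehat U})=o(1)$. By Lemma 1, the network with update $\widehat U$ is tame with probability $1-o(1)$, and hence has a mask.

By the choice of $\kappa$, we conclude that with probability $1-o(1)$, an $R$-bounded trained network has the following property:

$$\text{some tree in }\mathcal T\text{ has root state at most }-\Lambda/2\text{ in all but a fraction }C/\Lambda^2\text{ of the channels.}\tag{12}$$

Form $G_0,G_1$ from this tree as in Appendix B.4. The vectors $h_{G_0}$ and $h_{G_1}$ can differ only in the exceptional channels of (12), or where a varying message is below $-\Lambda/2$. These channels make up a fraction at most $C/\Lambda^2$. The difference is bounded channelwise by the largest change in a varying message, so its norm is at most $C$. By Hölder's inequality,

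$$|f(G_1)-f(G_0)|\le\|\beta\|_4\,(C/\Lambda^2)^{1/4}\,\|h_{G_1}-h_{G_0}\|\le C\Lambda^{-1/2}.\tag{13}$$

For $\theta=1/20$ and large $n$, this is at most $(\log n)^{-1/5}$. ∎

### B.7 Proof of Corollary 1

Write $n'$ for the size of the random graph, and fix a small $\epsilon'>0$. The graph converges locally to a Poisson branching process. So there is $b$ such that, for large $n'$, the $3K$-hop neighborhood of $t$ is a tree with at most $b$ nodes with probability at least $1-\epsilon'$.

On this event, $g$ is the sum of the $K$ weights on the $s$–$t$ path. The output messages that depend on these weights are bounded in number and in norm by a constant $C_b$. Choose the mask size $n$ large in terms of $b$ and $\epsilon'$, and assume (12).

Every fixed tree occurs linearly many times as a component of $G(n',\lambda/n')$, with probability tending to one. So for any fixed tolerance, with probability tending to one, every tree in $\mathcal T$ occurs as a component avoiding $s$ and $t$, with its weights matched up to that tolerance. Choose the tolerance, independently of $m$, so that root states change by at most $1$ in norm. Then (12) holds for one of these components, with $-\Lambda/4$ in place of $-\Lambda/2$.

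Condition on everything except the $K$ path weights. The argument for (13) shows that $f$ varies by at most $C_b'\Lambda^{-1/2}\le\epsilon'$ as these weights range over $[0,1]^K$. The label has conditional variance $K/12$. So the expected squared error is at least $(1-2\epsilon')(\sqrt{K/12}-\epsilon')^2$, which exceeds $K/12-\epsilon$ for small $\epsilon'$. ∎

### B.8 Proof of Proposition 1

Round each weight down to a multiple of $\delta$ below $1$, moving it by at most $\delta$. Let $d_k$ be the largest resulting change, in norm, of a state in layer $k$, so that $d_0=0$. Each hidden vector of layer $k$ changes by at most $2(R+3)d_{k-1}+R\delta$.

Now $\|B_k\|_F\le R$, so (6) bounds the change in each channel simultaneously over all arcs. Hence

$$d_k\le R\big(2(R+3)d_{k-1}+R\delta\big),$$

and the bound for $k=K$ also holds for $h_G$. So rounding changes $f$ and $g$ by at most $C\delta$, where $C$ depends only on $K$ and $R$.

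On a rounded instance, define the depth-$0$ type of a node to be its input features. Its depth-$k$ type consists of its depth-$(k-1)$ type and the set of pairs (depth-$(k-1)$ type of a neighbor, edge weight). There are finitely many types of each depth. Both $f$ and $g$ are determined by the depth-$K$ type of $t$ and the set of depth-$K$ types present.

Take one rounded instance for each combination that occurs. On any instance, the error is then at most the largest training error plus $2C\delta$. Choose $\delta=\epsilon/(2C)$. ∎
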